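# No-Regret Dynamics Can Reach the Exact Equilibrium of Opinion Formation Games with Random Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Friedkin-Johnsen opinion formation game in which every agent sees the opinion of one random neighbor per round. Fotakis, Kandiros, Kontonis and Skoulakis showed that fictitious play has regret $O(\log T)$ and expected error $\widetilde O(t^{-\min(1/2,\rho)})$, where $\rho$ is the least self confidence. They conjectured that every no-regret algorithm has error roughly $1/t$ or worse on some instance.

We disprove this conjecture. We give a deterministic algorithm with regret $O(\log T)$ under which, on every graph, the opinions almost surely become *equal* to the equilibrium and stay there. The expected time until this happens is polynomial. The agents know nothing about the graph and cannot identify their neighbors. At all times the expected error is also $\widetilde O(\rho^{-2}t^{-1/2})$.

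We then determine how fast the expected error can decay under a given regret guarantee. For every regular function $g$ between $\log T$ and $o(T)$, regret $O(g(T))$ is compatible with expected error $e^{-\Omega(g(t))}$. On every nondegenerate instance this is optimal up to the constant in the exponent. Hence no-regret dynamics attain every subexponential rate and no exponential rate.

## 1 Introduction

### 1.1 The Friedkin-Johnsen Model

In the model of Friedkin and Johnsen [FJ90] there are $n$ agents. Agent $i$ has an internal opinion $s_i\in[0,1]$ and a self confidence $\alpha_i\in[0,1]$. A row-stochastic matrix $P$ describes who influences whom. We call $I=(P,s,\alpha)$ an *instance* and put $\rho=\min_i\alpha_i$. The *equilibrium* $x^*\in[0,1]^n$ solves

$$x_i^*=\alpha_is_i+(1-\alpha_i)(Px^*)_i,\qquad i=1,\dots,n. \tag{1}$$

It is the Nash equilibrium of the opinion formation game of [BKO11]. We assume throughout that the linear system (1) is nonsingular, which is automatic if $\rho>0$.

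The main case is a *graph instance*, in which row $i$ of $P$ is uniform on the neighbors of $i$ in a directed or undirected graph. More generally, an instance has *denominator* $d$ if each row $i$ consists of multiples of $1/d_i$ for some positive integer $d_i\le d$. For a graph instance we can take $d\le n$ to be the maximum degree.

### 1.2 Random Payoffs and No-Regret Dynamics

Fotakis, Kandiros, Kontonis and Skoulakis [FKKS18] introduced the following repeated game on graph instances.

**Definition 1.** *In round $t=1,2,\dots$ every agent $i$*

- *expresses an opinion $x_i(t)\in[0,1]$;*
- *meets an agent $W_i^t$, drawn independently from row $i$ of $P$, and learns only the number $y=x_{W_i^t}(t)$;*
- *pays $C_i(x_i(t),y)$, where $C_i(x,y)=(1-\alpha_i)(x-y)^2+\alpha_i(x-s_i)^2$.*

Write $\mathrm{err}(t)=\|x(t)-x^*\|_\infty$. The main theorem of [FKKS18] says that fictitious play, whose regret is $O(\log T)$, satisfies

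$$\mathbf E[\mathrm{err}(t)]\le C\sqrt{\log n}\,\frac{(\log t)^2}{t^{\min(1/2,\rho)}}. \tag{2}$$

That paper asks whether some no-regret algorithm has expected error $O(1/t)$ on every instance. Its Claim 1, which is left as a conjecture, says that for every no-regret algorithm and every $c>0$ some graph instance has expected error $\Omega(t^{-1-c})$. It obtains the rate $e^{-\Omega(\sqrt t)}$ only with a rule that is given information about the graph and has no regret guarantee.

### 1.3 Our Results and Techniques

Our algorithm has a single parameter, the amount of regret that the agents accept.

**Definition 2.** *A* budget *is a nondecreasing function $g$ on $[1,\infty)$ such that $g(t)\ge\ln(et)$ and $g(t)/t$ is nonincreasing with limit $0$. A round $t_1$ is $D$*-late *if there is a round $t_0$ with $t_0\ge96D^{12}g(t_0)$ and $g(t_1)\ge2g(t_0)$.*

For each $D$, all sufficiently large rounds are $D$-late. Algorithm 2 of Section 3, which we call *probe-and-hold*, uses only $g$, the agent's own $s_i$ and $\alpha_i$, and the opinions she has seen. In Section 4 we prove our main result.

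**Theorem 1.** *Let $\rho>0$ and let all agents run Algorithm 2 with budget $g$.*

*(a) For every instance and every $t\ge1$,*
$$\mathbf E[\mathrm{err}(t)]\le\frac{150}{\rho^2}\sqrt{\frac{g(t)+\ln n}{t}}.$$

*(b) Let the instance have denominator $d$, let $D\ge\max\{2,d,1/\rho\}$ be an integer, and let $t_1$ be $D$-late. With probability at least $1-ne^{-g(t_1)}$, for all $t\ge3000\rho^{-4}t_1$,*
$$\mathrm{err}(t)\le2e^{-D},\qquad\text{and}\qquad x(t)=x^*\ \text{ if }D^2\ge n.$$

Section 5 gives the regret guarantee.

**Theorem 2.** *On every sequence of observed opinions, an agent $i$ who runs Algorithm 2 has regret at most $5000\,g(T)/\alpha_i^2$ after $T$ rounds.*

Consider $g(t)=K\ln(et)$ with a constant $K\ge2$, so that the regret is logarithmic. Part (a) replaces the exponent $\min(1/2,\rho)$ of (2) by $1/2$. In part (b), every round beyond $C_KD^{26}$ is $D$-late. Thus on a fixed graph instance

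$$\mathbf E[\mathrm{err}(t)]\le\mathbf P[x(t)\ne x^*]=O(t^{-K}),$$

and the last round with $x(t)\neq x^*$ has expectation $\mathrm{poly}(n,1/\rho)$. For a general budget, the choice $t_1=\lfloor\rho^4t/3000\rfloor$ gives expected error $e^{-\Omega(g(t))}$. For example, regret $O(T^{0.9})$ allows error $e^{-\Omega(t^{0.9})}$, which is faster than the graph aware rule of [FKKS18].

In Section 6 we show that this relation between regret and error is the best possible.

**Theorem 3.** *Fix an instance in which some agent $i$ with $\alpha_i<1$ can meet two agents with different equilibrium opinions. Suppose that her algorithm has regret $O(g(T))$ for a budget $g$. Whatever algorithms the others use, there is a constant $C$ such that $\mathbf E[\mathrm{err}(t)]\ge e^{-Cg(t)}$ for infinitely many $t$. This holds even if all algorithms depend on the instance.*

The constant in Theorem 2 depends on $\alpha_i$, whereas that of fictitious play does not. In Section 7 we remove all dependence on the self confidences, at the price of giving up Theorem 1(a).

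**Theorem 4.** *For every budget $g$ there is an algorithm with regret at most $2000\,g(T)$ that has the following property. Let all agents run it on an instance with denominator $d$, possibly with $\rho=0$. If $D\ge\max\{d,\sqrt n\}$ is an integer and $t_1$ is $D$-late, then with probability at least $1-ne^{-g(t_1)}$ we have $x(t)=x^*$ for all $t\ge\frac32t_1$.*

With $g(t)=3\ln(et)$, this answers the question of [FKKS18] affirmatively and refutes its Claim 1.

Our agents occasionally run a short *probe*. During a probe they simulate the full information dynamics without error, but with steps so small that little regret is incurred. Each agent then extrapolates her own trajectory to its limit. She cannot tell whether the probe was long enough for the unknown graph, so the result, her *anchor*, may be wrong. The main work is to use the anchor safely. We shrink a running average towards it in such a way that a wrong anchor does little harm, while correct anchors remove the sampling noise from the dynamics altogether.

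These results describe what the no-regret requirement permits. The algorithms rely on the exact observations, exact arithmetic and common round counter of Definition 1, and the polynomials involved are large. We do not propose them as models of human behavior.

### 1.4 Related Work

The closest work is [FKKS18] and its published version [FKKS23]. The latter allows arbitrary real meeting probabilities. It proves (2), up to logarithmic factors, in that setting, together with a lower bound of the form $\Omega(t^{-1-c})$ for no-regret dynamics. Theorem 4 shows that irrational meeting probabilities are essential for that lower bound. Other randomized versions of the model appear in [FRTI13, FPS16]. Rates of order $t^{-1/2}$ for step sizes rescaled by a contraction gap are known in stochastic approximation [Wai19]. The point of Theorem 1(a) is that such a rate can be kept together with part (b).

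Several of our ingredients come from earlier work. Freezing the opinions and rounding the observed frequencies is the idea of [FKKS18, Section 6], where the degrees are known. Identifying a rational mean with unknown denominator goes back to Cover [Cov73]. The extrapolation is the transformation of Shanks [Sha55], and the same principle gives finite-time consensus under full information [SH07, YSS+13]. The shrinkage is the firm threshold of Gao and Bruce [GB97], used in the manner of Hodges' superefficient estimator. Theorem 3 is in the spirit of the limits on superefficiency in [BL96].

In other games, regularized learning can reach *strict* equilibria in finitely many rounds [GVM21]. The possibility of communicating through tiny changes of strategy is noted in [DDK11]. Recently Cheng, Sun and Feng [CSF26] used signals of low regret cost to obtain sharp almost sure rates in two-action games.

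## 2 Preliminaries

### 2.1 Notation

Our agents express opinions of the form $x_i=\alpha_is_i+(1-\alpha_i)p_i$, where $p_i\in[0,1]$ is called the *forecast*. Put $\mu=Px^*$ and $Q=P\,\mathrm{diag}(1-\alpha_1,\dots,1-\alpha_n)$. By (1),

$$x_i-x_i^*=(1-\alpha_i)(p_i-\mu_i),\qquad Px-\mu=Q(p-\mu). \tag{3}$$

We have $\|Q\|_\infty\le1-\rho$. Since (1) is nonsingular, $1$ is not an eigenvalue of $Q$. For each $i$, the variables $\zeta_i(t)=x^*_{W_i^t}-\mu_i$ are i.i.d., have mean zero, and lie in an interval of length one. We write $u_+=\max\{u,0\}$. When one agent is fixed, we drop her index and write time as a subscript.

### 2.2 Algorithms and Regret

An algorithm for agent $i$ maps her past observations $y_1,\dots,y_{t-1}\in[0,1]$ to an opinion $x_t$. It has regret at most $R(T)$ if, for every sequence of observations,

$$\sum_{t=1}^TC_i(x_t,y_t)-\min_{x\in[0,1]}\sum_{t=1}^TC_i(x,y_t)\le R(T).$$

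It is *no-regret* if we can take $R(T)=o(T)$. Since $C_i(x,y)=(x-\alpha s-(1-\alpha)y)^2+\alpha(1-\alpha)(y-s)^2$, the left side equals

$$(1-\alpha)^2\sum_{t=1}^T\big[(p_t-y_t)^2-(\bar y-y_t)^2\big],\qquad\text{where }\bar y=\frac1T\sum_{t=1}^Ty_t. \tag{4}$$

### 2.3 Probabilistic Tools

**Lemma 1.** *Let $\zeta_1,\zeta_2,\dots$ be i.i.d. with mean zero and values in an interval of length one.*

1. *[Hoe63] For fixed weights $\omega_\tau$ and $u>0$, $\mathbf P[|\sum_\tau\omega_\tau\zeta_\tau|>u]\le2\exp(-2u^2/\sum_\tau\omega_\tau^2)$.*
2. *[Mas90] The empirical distribution function of $k$ i.i.d. real samples is at uniform distance at least $u$ from the true one with probability at most $2e^{-2ku^2}$.*
3. *[DZ98, Theorem 3.7.1] If $\mathrm{Var}\,\zeta_1>0$, $g(T)\to\infty$ and $g(T)/T\to0$, then for every $\lambda>0$,*
$$\frac1{g(T)}\ln\mathbf P\Big[\sum_{\tau\le T}\zeta_\tau\ge\lambda\sqrt{Tg(T)}\Big]\to-\frac{\lambda^2}{2\,\mathrm{Var}\,\zeta_1}.$$

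## 3 The Probe-and-Hold Update Rule

### 3.1 Stages and Probes

The *level* $L_t$ of round $t$ is the least power of two that is at least $12g(t)$. Thus

$$12g(t)\le L_t<24g(t),\qquad L_t\ge16,\qquad\sum_{t\ge1}e^{-L_t/6}\le\sum_{t\ge1}(et)^{-2}<\frac14. \tag{5}$$

A *stage* is a maximal interval of rounds with the same level. A stage with first round $\sigma$ and level $L$ has *order* $N=\lfloor(\sigma/(4L))^{1/12}\rfloor$, and we put $M=N^2$. Its first $\ell=2N^6L$ rounds form its *probe*, which is split into $2M$ *windows* of $N^4L$ rounds each. The remaining rounds are *ordinary*. If $N=0$, the probe is empty. Otherwise $\sigma\ge64$ and

$$\frac\ell\sigma\le\sqrt{\frac L\sigma}\le\frac1{2N^6}\le\frac12. \tag{6}$$

If $\sigma\ge2$, the stage contains round $2\sigma-2$, because $12g(2\sigma-2)\le24g(\sigma-1)\le2L_{\sigma-1}\le L$. So the probe always fits inside the stage, and the stage has a first ordinary round $\sigma+\ell\le\frac32\sigma$.

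For $u\in[0,1]$, let $[u]_N$ be the nearest fraction in $[0,1]$ with denominator at most $N$, with ties broken downwards.

---

**Algorithm 1** Probe of order $N\ge1$, starting in round $\sigma$ from $q_0\in[0,1]$

1. For $j=0,\dots,2M-1$:
   - forecast $q_j$ throughout window $j$;
   - let $\hat S(u)$ be the fraction of the window's observations that exceed $u$, and put $\hat y_j=\int_0^1[\hat S(u)]_N\,du$;
   - set $q_{j+1}=q_j+(\hat y_j-q_j)/\sigma$.
2. For $j=0,\dots,2M$, compute $z_j=\sum_{l=0}^j\binom jl\sigma^l(1-\sigma)^{j-l}q_l$.
3. Consider the following linear system in $\gamma_0,\dots,\gamma_M,v$:
$$\sum_{l=0}^M\gamma_l=1,\qquad\sum_{l=0}^M\gamma_lz_{j+l}=v\quad(j=0,\dots,M). \tag{7}$$
If it is solvable, take $v$ from its solution of least Euclidean norm. Otherwise $v$ is undefined.

---

The opinion vector $x$ is constant during a window. We call window $j$ *exact* if every agent $i$ obtains $\hat y_j=(Px)_i$.

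**Lemma 2.** *Let the instance have denominator $d$, let $D\ge d$ be an integer, and let $t_1$ be $D$-late. The stage containing $t_1$ and all later stages have order at least $D$. With probability at least $1-\frac n2e^{-g(t_1)}$, all their windows are exact.*

*Proof.* With $t_0$ as in Definition 2, we have $L_{t_1}\ge24g(t_0)>L_{t_0}$. So each of these stages has $\sigma>t_0$, and
$$\frac{\sigma}{4L}\ge\frac{\sigma}{96g(\sigma)}\ge\frac{t_0}{96g(t_0)}\ge D^{12}.$$

Fix an agent $i$ and one of these windows, and condition on the past. Her observations in the window are i.i.d. with tail function $S(u)=\sum_{k:x_k>u}P_{ik}$. The values of $S$ are fractions with denominator at most $d\le N$, and distinct fractions with denominators at most $N$ differ by at least $N^{-2}$. Hence $\sup_u|\hat S(u)-S(u)|<1/(2N^2)$ implies $[\hat S]_N=S$, and then $\hat y_j=\int_0^1S(u)\,du=(Px)_i$.

By Lemma 1(2), this fails with probability at most $2e^{-L/2}\le2e^{-g(t_1)}e^{-L/6}$. Distinct windows start in distinct rounds, so a union bound and (5) finish the proof. ∎

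**Lemma 3.** *Suppose that all windows of a nonempty probe are exact. Then*

1. *$\mathrm{err}(t)\le\mathrm{err}(\sigma)$ throughout the probe;*
2. *every agent $i$ obtains $|z_{2M}-\mu_i|\le(1-\rho)^{2M}$;*
3. *if $M\ge n$, every agent $i$ obtains $v=\mu_i$.*

*Proof.* Let $\mathbf q_j$ and $\mathbf z_j$ be the vectors of all agents' values. By (3),
$$\mathbf q_{j+1}-\mu=\widetilde Q(\mathbf q_j-\mu),\qquad\text{where }\widetilde Q=(1-1/\sigma)\mathrm{Id}+Q/\sigma.$$
Correspondingly, from one window to the next, $x-x^*$ is multiplied by $(1-1/\sigma)\mathrm{Id}+\mathrm{diag}(1-\alpha)P/\sigma$. This matrix has $\infty$-norm at most one, which proves part 1.

The coefficients in step 2 sum to one, and $\sigma\widetilde Q+(1-\sigma)\mathrm{Id}=Q$. The binomial theorem therefore gives $\mathbf z_j-\mu=Q^j(\mathbf q_0-\mu)$. This proves part 2.

For part 3, let $\chi(X)=\sum_{l=0}^n\chi_lX^l$ be the characteristic polynomial of $Q$. Then $\chi(Q)=0$ and $\chi(1)\ne0$. For a polynomial $\gamma(X)=\sum_{l\le M}\gamma_lX^l$ with $\gamma(1)=1$, the remaining equations of (7) read
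$$\big(Q^j\gamma(Q)(\mathbf q_0-\mu)\big)_i=v-\mu_i,\qquad j=0,\dots,M.$$
They are satisfied by $\gamma=\chi/\chi(1)$ and $v=\mu_i$. Given any solution, multiply equation $j$ by $\chi_j$ and sum over $j\le n$. This gives $0=\chi(1)(v-\mu_i)$, so $v=\mu_i$. ∎

### 3.2 Holding the Anchor

An agent with self confidence $\alpha>0$ uses the parameters

$$\kappa=1+\frac4\alpha,\qquad c=\frac\kappa{\kappa-1}=1+\frac\alpha4,\qquad\eta_t=\min\Big\{1,\frac\kappa t\Big\},\qquad r_t=\sqrt{\frac{\kappa L_t}t}.$$

Note that $5\le\kappa\le5/\alpha$. Let $\phi$ be the odd function with $\phi(\nu)=\nu$ on $[0,1]$, $\phi(\nu)=(\kappa-\nu)/(\kappa-1)$ on $[1,\kappa]$, and $\phi(\nu)=0$ for $\nu\ge\kappa$.

---

**Algorithm 2** Probe-and-hold

Start with running average $m_1=s$ and anchor $a=s$. In round $t$:

1. Put $\hat p_t=m_t-r_t\,\phi\big((m_t-a)/r_t\big)$.
2. If $t$ is ordinary, forecast $p_t=\hat p_t$. Otherwise take $p_t$ from Algorithm 1, started with $q_0=\hat p_\sigma$.
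3. Express $\alpha s+(1-\alpha)p_t$, observe $y_t$, and set $m_{t+1}=m_t+\eta_t(y_t-m_t)$.
4. If a probe ends in this round, replace $a$. Use $v$ if it is defined and $|v-z_{2M}|\le e^{-N}$, and use $z_{2M}$ otherwise. In either case project the new anchor onto $[0,1]$.

---

With $u=m_t-a$, step 1 can be rewritten as

$$\hat p_t-a=\mathrm{sgn}(u)\min\{|u|,\ c(|u|-r_t)_+\}. \tag{8}$$

So $\hat p_t$ lies between $a$ and $m_t$, and it equals $a$ whenever $|m_t-a|\le r_t$. All forecasts lie in $[0,1]$.

**Lemma 4.** *For every sequence of observations, $|p_t-m_t|\le2\kappa\sqrt{L/\sigma}$ during a probe, and $|p_t-m_t|\le\frac52\kappa\sqrt{L_t/t}$ in every round.*

*Proof.* We always have $|\hat p_t-m_t|\le r_t$, which settles the ordinary rounds. During a probe, the forecast moves by at most $\ell/\sigma$ in total, and the running average by at most $\kappa\ell/\sigma$. By (6),
$$|p_t-m_t|\le(\sqrt\kappa+1+\kappa)\sqrt{L/\sigma}\le2\kappa\sqrt{L/\sigma}.$$
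The second bound follows because $t\le\frac32\sigma$. ∎

## 4 Probe-and-Hold Convergence Rate

We prove Theorem 1 in two steps. We first bound the error for arbitrary anchors. We then show that accurate anchors drive the error down to their own accuracy.

Following [FKKS18, Wai19], we split the error of the running average into sampling noise and a bias. Write $m_i(t)-\mu_i=\xi_i(t)+b_i(t)$, where $\xi_i(1)=0$ and, with agent $i$'s step sizes,

$$\xi_i(t+1)=(1-\eta_t)\xi_i(t)+\eta_t\zeta_i(t),\qquad b_i(t+1)=(1-\eta_t)b_i(t)+\eta_t\big(x_{W_i^t}(t)-x^*_{W_i^t}\big).$$

Always $|b_i(t)|\le1$. For $H>0$ put $H_t=\max\{H,L_t\}$. Let $\mathcal E_H$ be the event that $|\xi_i(t)|\le\frac12\sqrt{\kappa_iH_t/t}$ for all $i$ and $t$.

**Lemma 5.** $\mathbf P[\mathcal E_H]\ge1-\frac n2e^{-H/12}$.

*Proof.* The variable $\xi_i(t)$ is a combination of $\zeta_i(1),\dots,\zeta_i(t-1)$ with deterministic nonnegative weights of total at most one. Let $\Omega_t$ be the sum of their squares. We claim that $\Omega_t\le2\kappa/t$. This is trivial for $t\le2\kappa$. If it holds for some $t\ge\kappa$, then
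$$\Omega_{t+1}=(1-\eta_t)^2\Omega_t+\eta_t^2\le2\eta_t\Big(1-\frac{\eta_t}2\Big)\le\frac{2\kappa}t\Big(1-\frac1t\Big)\le\frac{2\kappa}{t+1}.$$
By Lemma 1(1), the inequality for a pair $(i,t)$ fails with probability at most $2e^{-H_t/4}\le2e^{-H/12}e^{-L_t/6}$. Sum over $i$ and $t$, using (5). ∎

**Lemma 6.** *Let $B$ be a positive function such that $tB(t)$ is nondecreasing. If $t\ge\kappa_i$, $\mathrm{err}(t)\le B(t)$ and $|b_i(t)|\le c_iB(t)$, then $|b_i(t+1)|\le c_iB(t+1)$.*

*Proof.* Since $\kappa_i(c_i-1)=c_i$,
$$|b_i(t+1)|\le\Big(c_i-\frac{\kappa_i}t(c_i-1)\Big)B(t)=c_i\Big(1-\frac1t\Big)B(t)\le c_iB(t+1).\qquad∎$$

**Lemma 7.** *Let $B_0(t)=30\rho^{-2}\sqrt{H_t/t}$. On $\mathcal E_H$ we have $|b_i(t)|\le c_iB_0(t)$ and $\mathrm{err}(t)\le B_0(t)$ for all $i$ and $t$.*

*Proof.* We use induction on $t$. If $t<\kappa_i+1$, then $t\le6/\rho$, so $B_0(t)\ge1$ and the bound on $b_i(t)$ is trivial. Otherwise it follows from Lemma 6 applied in round $t-1$. Now (3), Lemma 4 and $\mathcal E_H$ give
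$$|x_i(t)-x_i^*|\le(1-\alpha_i)c_iB_0(t)+3\kappa_i\sqrt{\frac{H_t}t}\le\Big(1-\frac\rho2\Big)B_0(t)+\frac{15}\rho\sqrt{\frac{H_t}t}=B_0(t).\qquad∎$$

*Proof of Theorem 1(a).* Fix $t$ and take $H=L_t+12\ln n\le24(g(t)+\ln n)$. By Lemma 5, $\mathcal E_H$ fails with probability at most $1/t$. Since $\mathrm{err}(t)\le1$, Lemma 7 gives
$$\mathbf E[\mathrm{err}(t)]\le\frac{30\sqrt{24}}{\rho^2}\sqrt{\frac{g(t)+\ln n}t}+\frac1t\le\frac{150}{\rho^2}\sqrt{\frac{g(t)+\ln n}t}.\qquad∎$$

The next lemma shows that the threshold absorbs the noise when the anchor is accurate.

**Lemma 8.** *If an agent has $|a-\mu|\le\varepsilon$ and $|\xi_t|\le r_t/2$, then*
$$|\hat p_t-\mu|\le\max\big\{\varepsilon,\ c(|b_t|-r_t/2)+(c-1)\varepsilon\big\}.$$

*Proof.* By (8), $\hat p_t-a\le c(m_t-a-r_t)_+$. Hence
$$\hat p_t-\mu\le\max\{a-\mu,\ c(m_t-\mu-r_t)-(c-1)(a-\mu)\}.$$
Now use $m_t-\mu\le|b_t|+r_t/2$. The lower bound is symmetric. ∎

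*Proof of Theorem 1(b).* Take $H=L_{t_1}$. We work on the intersection of $\mathcal E_H$ and the event of Lemma 2, which has probability at least $1-ne^{-g(t_1)}$. Put $\varepsilon=0$ if $D^2\ge n$, and $\varepsilon=2e^{-D}$ otherwise. Let $t_2$ be the first ordinary round with $t_2\ge t_1$. It lies in the stage of $t_1$, and $t_2\le\frac32t_1$.

*The anchors are accurate.* From this stage on, every probe has $N\ge D\ge1/\rho$. Lemma 3 gives $|z_{2M}-\mu_i|\le e^{-2N}$, so the new anchor is within $2e^{-N}$ of $\mu_i$. If $D^2\ge n$, then $v=\mu_i$, and step 4 accepts this value. Also $H_t=L_t$ for $t\ge t_2$. Therefore Lemma 8 applies to every agent in every round $t\ge t_2$.

*The error decays like $1/t$.* Put $A=30\rho^{-2}\sqrt{Ht_2}$ and $B(t)=\max\{A/t,\varepsilon\}$. We show by induction that
$$|b_i(t)|\le c_iB(t)\quad\text{and}\quad\mathrm{err}(t)\le B(t)\qquad\text{for all }i\text{ and all }t\ge t_2. \tag{9}$$
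The first inequality holds at $t_2$ by Lemma 7. In later rounds it follows from Lemma 6, since $t_2\ge96D^{12}\ge\kappa_i$.

For the second inequality, suppose first that $t$ is ordinary or begins a probe, so that $p_t=\hat p_t$. By (3) and Lemma 8,
$$|x_i(t)-x_i^*|\le(1-\alpha_i)(c_i^2+c_i-1)B(t)\le(1-\rho/4)B(t). \tag{10}$$
Here we used $(1-\alpha)(1+3\alpha/4+\alpha^2/16)\le1-\alpha/4$. Suppose next that $t$ is a later round of a probe that began at $\sigma>t_2$. By (6), $t/\sigma\le1+1/(2D^6)\le1+\rho/4$. Lemma 3(1) and (10) then give
$$\mathrm{err}(t)\le\mathrm{err}(\sigma)\le\Big(1-\frac\rho4\Big)B(\sigma)\le\Big(1-\frac\rho4\Big)\frac t\sigma B(t)\le B(t).$$
This proves (9).

*The bias falls below the threshold.* Let $t\ge t_3:=1125\rho^{-4}t_2$. Since $c_i\le5/4$ and $\kappa_i\ge5$,
$$\frac{c_iA}t\le\frac{37.5}{\sqrt{1125}}\sqrt{\frac Ht}=\frac12\sqrt{\frac{5H}t}\le\frac{r_i(t)}2.$$
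So (9) yields $|b_i(t)|-r_i(t)/2\le c_i\varepsilon$. By Lemma 8, (10) now holds with $\varepsilon$ in place of $B(t)$. Thus $\mathrm{err}(t)\le\varepsilon$ in every round $t\ge t_3$ that is ordinary or begins a probe. By Lemma 3(1), the same holds throughout every probe that begins at or after $t_3$. By (6), this covers all $t\ge\frac32t_3$, and $\frac32t_3\le3000\rho^{-4}t_1$. ∎

## 5 Probe-and-Hold Is No-Regret

Fix an agent, a horizon $T$, and arbitrary observations $y_1,\dots,y_T$ with mean $\bar y$. Nothing is assumed about the anchors. We first compare $m_t$ with $\bar y$, using the standard analysis of online gradient descent [HAK07]. We then compare $p_t$ with $m_t$.

**Lemma 9.** *With both sums taken over $\kappa\le t\le T$,*
$$\sum\big[(m_t-y_t)^2-(\bar y-y_t)^2\big]\le1+\kappa\ln(eT)-\Big(1-\frac1\kappa\Big)\sum(m_t-\bar y)^2.$$

*Proof.* Put $U_t=\frac{t-1}\kappa(m_t-\bar y)^2$. For $t\ge\kappa$ we have $\eta_t=\kappa/t$, and expanding $(m_{t+1}-\bar y)^2$ gives
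$$(m_t-y_t)^2-(\bar y-y_t)^2=U_t-U_{t+1}+\frac\kappa t(m_t-y_t)^2-\Big(1-\frac1\kappa\Big)(m_t-\bar y)^2.$$
Sum over $t$ and use $U_{\lceil\kappa\rceil}\le1$. ∎

For the next two lemmas, fix a stage of level $L$. Let $\mathcal O$ be the interval of its ordinary rounds in $[\kappa,T]$, and let $a$ be the anchor used in them. Put $u_t=m_t-a$ for all $t$, and $f_t=m_t-p_t=r_t\phi(u_t/r_t)$ for $t\in\mathcal O$.

**Lemma 10.**
$$\sum_{t\in\mathcal O}\big[(p_t-y_t)^2-(m_t-y_t)^2\big]\le\kappa L+\sum_{t\in\mathcal O}\Big[\frac\kappa t+\Big(1-\frac1\kappa\Big)f_t^2\Big].$$

*Proof.* Let $\Phi(\nu)=\int_0^\nu\phi$, which takes values in $[0,\kappa/2]$. For real $w>0$ define
$$F(w,u)=2L\,\Phi\big(u\sqrt{w/(\kappa L)}\big)\in[0,\kappa L].$$
Since $\phi$ is 1-Lipschitz, $\phi(\nu)(\nu'-\nu)\le\Phi(\nu')-\Phi(\nu)+\frac12(\nu'-\nu)^2$. Apply this with $\nu=u_t/r_t$ and $\nu'=u_{t+1}/r_t$, and multiply by $2L$. Because $u_{t+1}-u_t=\frac\kappa t(y_t-m_t)$ and $r_t^2=\kappa L/t$, we get
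$$2f_t(y_t-m_t)\le F(t,u_{t+1})-F(t,u_t)+\frac\kappa t.$$

For $u\ne0$ we have $\partial_wF(w,u)=\frac{u^2}\kappa\cdot\frac{\phi(\nu)}\nu$, where now $\nu=|u|\sqrt{w/(\kappa L)}$. The ratio $\phi(\nu)/\nu$ lies in $[0,1]$ and is nonincreasing in $\nu>0$. So $F$ is concave in $w$, and
$$F(t,u_t)-F(t-1,u_t)\ge\partial_wF(t,u_t)=\frac{u_tf_t}\kappa\ge\frac{f_t^2}\kappa.$$
This is also true when $u_t=0$. Combining the two inequalities,
$$(p_t-y_t)^2-(m_t-y_t)^2=f_t^2+2f_t(y_t-m_t)\le\Big(1-\frac1\kappa\Big)f_t^2+\frac\kappa t+F(t,u_{t+1})-F(t-1,u_t).$$
The last two terms telescope over $\mathcal O$ to at most $\kappa L$. ∎

The negative term of Lemma 9 pays for all but $O(\kappa^2L)$ of the sum of the $f_t^2$, however long the stage is.

**Lemma 11.** $\sum_{t\in\mathcal O}\big[f_t^2-(m_t-\bar y)^2\big]\le4\kappa(\kappa+1)L$.

*Proof.* Let $\Delta=|a-\bar y|$ and consider a positive term of the sum. Then $|m_t-\bar y|<|f_t|\le r_t$. Also $|u_t|<\kappa r_t$, because $f_t\ne0$. Hence $\Delta\le(\kappa+1)r_t$. Moreover $|f_t|\le|u_t|\le|m_t-\bar y|+\Delta$, so the term is at most $2r_t\Delta$.

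Thus positive terms occur only if $\Delta>0$ and $t\le t^*:=(\kappa+1)^2\kappa L/\Delta^2$. Their sum is at most
$$2\Delta\sqrt{\kappa L}\sum_{1\le t\le t^*}t^{-1/2}\le4\Delta\sqrt{\kappa Lt^*}=4\kappa(\kappa+1)L.\qquad∎$$

*Proof of Theorem 2.* We bound the sum in (4). The rounds $t<\kappa$ contribute at most $\kappa$. In a probe round, $(p_t-y_t)^2-(m_t-y_t)^2\le2|p_t-m_t|$. By Lemma 4 and (6), these differences total at most $4\kappa L$ over a probe. Together with Lemmas 9–11, this bounds the sum by
$$\kappa+1+2\kappa\ln(eT)+(4\kappa^2+9\kappa)\sum_{\text{stages}}L.$$
The levels are distinct powers of two, so they sum to at most $2L_T\le48g(T)$. As $\kappa\ge5$, the total is at most $289\kappa^2g(T)$. Finally $(1-\alpha)\kappa\le4/\alpha$, and $289\cdot16<5000$. ∎

## 6 Lower Bound for No-Regret Dynamics

With probability $e^{-O(g(T))}$, an agent's meetings are so unbalanced that staying at equilibrium would violate her regret guarantee. On that event somebody has to move.

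*Proof of Theorem 3.* Let $\Sigma=\sum_t\mathbf E[\mathrm{err}(t)]$. If $\Sigma=\infty$, then $\mathbf E[\mathrm{err}(t)]\ge t^{-2}\ge e^{-2g(t)}$ infinitely often. So assume $\Sigma<\infty$. Let $R(T)=O(g(T))$ be the regret bound of agent $i$. The hypothesis on the instance says that $\mathrm{Var}\,\zeta_i(1)>0$.

Suppose that agent $i$ expressed $x_i^*$ and observed $x^*_{W_i^t}$ in each of the first $2T$ rounds. By (4), her regret would be $(1-\alpha_i)^2\big(\sum_{t\le2T}\zeta_i(t)\big)^2/(2T)$. The function $C_i$ is 2-Lipschitz in each argument on $[0,1]^2$. Passing to the actual opinions therefore changes her cost in round $t$ by at most $4\,\mathrm{err}(t)$, and the cost of any fixed opinion by at most $2\,\mathrm{err}(t)$. So for every outcome of the meetings,

$$R(2T)\ge\frac{(1-\alpha_i)^2}{2T}\Big(\sum_{t\le2T}\zeta_i(t)\Big)^2-6\sum_{t\le2T}\mathrm{err}(t). \tag{11}$$

Let $\mathcal A$ be the event that $\sum_{T<t\le2T}\zeta_i(t)\ge\lambda\sqrt{Tg(T)}$, for a constant $\lambda>0$ chosen below. By Lemma 1(3), there is a constant $C'=C'(\lambda)$ with $\mathbf P[\mathcal A]\ge e^{-C'g(T)}$ for all large $T$.

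The meetings after round $T$ are independent of the first $T$ rounds, and $\sum_{t\le T}\zeta_i(t)$ has mean zero. Taking expectations in (11) conditionally on $\mathcal A$ gives
$$6\,\mathbf E\Big[\sum_{T<t\le2T}\mathrm{err}(t)\,\Big|\,\mathcal A\Big]\ge\frac{(1-\alpha_i)^2\lambda^2}2g(T)-R(2T)-6\Sigma.$$
Since $g(2T)\le2g(T)$ and $g(T)\to\infty$, we can fix $\lambda$ so that the right side is at least $6$ for all large $T$. Then $\sum_{T<t\le2T}\mathbf E[\mathrm{err}(t)]\ge\mathbf P[\mathcal A]$. Hence for every large $T$, some $t\in(T,2T]$ satisfies
$$\mathbf E[\mathrm{err}(t)]\ge e^{-C'g(T)}/T\ge e^{-(C'+1)g(t)}.\qquad∎$$

## 7 An Update Rule with Universal Constants

We keep the stages and probes, but let the agent jump to each new anchor and hold it until her observations contradict it. A *cycle* consists of the ordinary rounds of one stage followed by the possibly empty probe of the next stage. The cycles partition the rounds.

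---

**Algorithm 3** Probe-and-hold with restarts

Start with $a=s$. In a cycle whose ordinary rounds have level $L$:

1. Let $\bar y_k$ be the mean of the first $k$ observations of the cycle, with $\bar y_0=a$.
2. After $k$ observations, put $\hat p=a$ if $j(\bar y_j-a)^2\le L$ for all $j\le k$, and put $\hat p=\bar y_k$ otherwise.
3. Forecast $\hat p$ in ordinary rounds. In the probe, run Algorithm 1 with $q_0$ equal to the value of $\hat p$ when the probe begins.
4. If the probe produces a value $v$, replace $a$ by the projection of $v$ onto $[0,1]$.

---

*Proof of Theorem 4. Regret.* The sum in (4) is at most the sum over cycles, truncated at $T$, of the square-loss regret against the best constant for each cycle.

Fix a cycle and number its observations $y_1,y_2,\dots$. Let $J_k=\sum_{j\le k}(y_j-\bar y_k)^2$ be the least loss of a constant in its first $k$ rounds. Let $J'_k=\sum_{j<k}(y_{j+1}-\bar y_j)^2$ be the loss of fictitious play restarted with the cycle. The identity $J_{j+1}-J_j=\frac j{j+1}(y_{j+1}-\bar y_j)^2$ gives
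$$0\le J'_k-J_k\le\ln(ek)\qquad(k\ge1). \tag{12}$$

The ordinary rounds in which the test of step 2 succeeds form an initial segment, say of length $k+1$. The agent's loss in the first $k$ of them is $J_k+k(\bar y_k-a)^2\le J'_k+L$, and the last one costs at most $1$. In the remaining ordinary rounds she agrees with restarted fictitious play.

Now suppose that the cycle has a nonempty probe, with first round $\sigma\ge64$ and level $L'\ge L$. By Section 3.1, the preceding stage began no later than round $(\sigma+1)/2$. So the cycle has $k'\ge\sigma-\frac34(\sigma+1)\ge\sigma/5$ ordinary rounds. The test gives $|q_0-\bar y_{k'}|\le\sqrt{5L'/\sigma}$. During the probe, the mean moves by at most $5\ell/\sigma$ and the forecast by at most $\ell/\sigma$. By (6), they stay within $9\sqrt{L'/\sigma}$ of each other. The probe therefore costs at most $18L'$ more than restarted fictitious play.

With (12), the regret of the cycle is at most $20L^*$, where $L^*$ is the level of its last round up to $T$. Each level occurs as $L^*$ for at most two cycles. The total is at most $80L_T\le2000\,g(T)$.

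*Convergence.* Consider the stage containing $t_1$ and all later stages. By Lemma 2, all their windows are exact except with probability $\frac n2e^{-g(t_1)}$.

Let $t$ be an ordinary round of one of these stages, and suppose that it is the $k$-th round of its cycle. Let $\bar\zeta_i$ be the mean of $\zeta_i$ over these $k$ rounds. By Lemma 1(1), $k\bar\zeta_i^2\le L_t$ except with probability $2e^{-2L_t}$. By (5), these inequalities hold for all such $t$ and all $i$, except with probability $\frac n2e^{-g(t_1)}$.

Suppose that both events hold. By Lemma 3(3), each of these probes sets every anchor to $\mu_i$, so the following cycle starts at $x^*$. As long as the opinions have remained at $x^*$, agent $i$ has $\bar y_k-a=\bar\zeta_i$, and her test succeeds. By induction, the opinions equal $x^*$ in all ordinary rounds of the cycle and in the first round of its probe. By Lemma 3(1), they equal $x^*$ throughout the probe. The first such cycle starts no later than round $\frac32t_1$. ∎

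**Corollary 1.** *For every nonnegative $h(t)=o(t)$, some no-regret algorithm has $\mathbf E[\mathrm{err}(t)]=O(e^{-h(t)})$ on every graph instance. On an instance as in Theorem 3, no choice of no-regret algorithms gives $\mathbf E[\mathrm{err}(t)]=O(e^{-\beta t})$ with $\beta>0$.*

*Proof.* Every nonnegative $h(t)=o(t)$ is bounded above by the budget $\ln(et)+\sup_{T\in\mathbb N}h(T)\min\{1,t/T\}$. For the first statement, apply Theorem 4 with a budget $g\ge3h$ and $t_1=\lfloor t/2\rfloor$. For large $t$, this round is $D$-late and $g(t_1)\ge g(t)/3$. For the second statement, bound the regret of agent $i$ by a budget and apply Theorem 3. ∎
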